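# Sharp Approximation Thresholds for Linear Multiplicative Programs with Many Factors and a Bounded Root Gap or Bounded Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a product of $p$ positive affine functions over a polytope when $p$ is part of the input. The root gap is the logarithm of the ratio between the optimal value and the product of the separate minima of the factors. For root gap at most a constant $\Delta$, we give a polynomial-time approximation scheme, whose cost is governed by explicit thresholds $E_k(\Delta)\sim\Delta^2/(8k)$. For fixed $k\ge1$ and $\epsilon>E_k(\Delta)$, it attains the ratio $e^\epsilon$ with $O(p^k)$ linear programs. For $\epsilon<E_k(\Delta)$, every deterministic method based on a linear minimization oracle needs $\Omega(p^{k+1})$ calls. In that case the Strong Exponential Time Hypothesis also excludes time $O(L^{k+1-\gamma})$ on explicit sparse inputs of length $L$, for every $\gamma>0$. If instead each factor varies by at most a fixed ratio $R$, one linear program in the normalized factors gives the ratio $S(R)^p$, where $S$ is Specht's ratio. We prove that every smaller fixed base is NP-hard and, under the Exponential Time Hypothesis, requires time exponential in $p$.

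**Keywords:** global optimization; linear multiplicative programming; output space; approximation scheme; computational complexity

## 1. Introduction

This paper concerns the linear multiplicative program

$$(LMP):\quad f^*=\min_{x\in X} f(x),\qquad f(x)=\prod_{j=1}^p y_j(x),\qquad y_j(x)=c_j^Tx+d_j .$$

The data are rational, $X=\{x\in\mathbb R^n:Ax\le b\}$ is nonempty and bounded, and every factor is positive on $X$. We write $L$ for the length of the input when only nonzero coefficients are listed. A feasible point is *$\epsilon$-optimal* if $f(x)\le e^\epsilon f^*$.

Products are used to combine criteria that have no common scale, and applications are surveyed in [1,2]. The number of factors can be large. For example, minimizing the log-sum penalty of sparse recovery [3] over a polytope in the nonnegative orthant is an (LMP) with one factor per variable. Matsui [4] proved that exact solution is NP-hard already for $p=2$.

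Global methods include outer approximation [5] and branch-and-bound [1,2,6,7]. Fully polynomial approximation schemes are known for two factors [8] and for any fixed number of factors [9,10]. The known general bounds are exponential in $p$. In particular, Zhang, Gao, Liu and Huang [1, Theorem 6] bound the iterations of their output-space algorithm by a quantity of order $(1/\text{tolerance})^{p/2}$, and they report that the cost rises quickly with $p$. This raises the question of what can be guaranteed when $p$ is not fixed.

Our starting point is their reduction rule [1, Theorem 4]. Put

$$\underline y_j=\min_X y_j,\qquad \overline y_j=\max_X y_j,\qquad f_0=\prod_{j=1}^p\underline y_j,$$

and call $\ln(f^*/f_0)$ the *root gap*. Given an upper bound $UB$, the rule discards points with $y_j/\underline y_j>UB/f_0$, one coordinate at a time. Applied to all coordinates together, the same inequality shows that only a few factors of an optimal point can be far above their minima, however large $p$ is. We determine how much this fact is worth. For $\Delta>0$, integers $k\ge0$, and $R>1$, define

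$$g(\tau)=e^\tau-1-\tau,\qquad E_k(\Delta)=\max_{r\in\mathbb Z,\ r>k}(r-k)\,g(\Delta/r),\qquad S(R)=\frac{(R-1)R^{1/(R-1)}}{e\ln R}.$$

Below, ETH and SETH denote the Exponential Time Hypothesis and its strong form [11]. The parameters $k,\Delta,\epsilon,R,D$ are fixed, and all algorithms are deterministic. The results are as follows.

(a) If the root gap is at most $\Delta$, $k\ge1$ and $\epsilon>E_k(\Delta)$, then $O(p^k)$ linear programs over $X$ give an $\epsilon$-optimal point (Theorem 3).

(b) Each threshold is sharp. If $\epsilon<E_k(\Delta)$, then $\Omega(p^{k+1})$ calls to a linear minimization oracle are needed (Theorem 4). For $k\ge1$, SETH excludes time $O(L^{k+1-\gamma})$ for every $\gamma>0$, whatever use is made of the data (Theorem 5). Hence, under SETH, the best exponent of the running time is $\Delta^2/(8\epsilon)+O(1+\Delta)$.

(c) If $\overline y_j\le R\underline y_j$ for all $j$, then one linear program, after the $\underline y_j$ are known, gives the ratio $S(R)^p$ (Theorem 6). For $D<\ln S(R)$, the ratio $e^{Dp}$ is NP-hard, and under ETH it requires time exponential in $p$ (Theorem 7).

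(d) For the same class and $D\le1$, the ratio $e^{Dp}$ is attained with $(1+2\ln R/\sqrt D)^p$ linear programs. Under SETH, the exponent $p/2$ of $1/D$ is asymptotically optimal as $D\to0$ (Theorem 8).

To our knowledge, no polynomial scheme or sharp approximation threshold was known for these classes with unbounded $p$. Several ingredients have earlier sources. Replacing the product by weighted sums goes back at least to Kuno, Yajima and Konno [5]. Enumerating sparse approximants is used by Barman [12], and Theorem 2 is an analogue of the best $k$-term approximation inequality [13, Chapter 2]. The upper bound in (c) combines the logarithmic secant relaxation [6] with Specht's inequality [14], and the upper bound in (d) is the usual grid argument.

Two-prover games were applied to quadratic programming in [15,16], and Brieden [17] proved inapproximability results for norm maximization over polytopes. Our NP-hardness proof follows this line. The time lower bounds split a formula into blocks, as in [18]. Gaps under SETH have been obtained from distributed probabilistically checkable proofs [19,20]. Here we create the gap with the lift-and-project operation of [21], and we analyze it by a potential argument related to correlation rounding [22].

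Section 2 develops the algorithm. Section 3 proves the lower bounds and treats bounded ranges. Section 4 evaluates some thresholds, and Section 5 concludes.

## 2. Sparse Weighting Algorithm for (LMP)

### 2.1. Linearization in the Output Space

Let $z_j(x)=y_j(x)/\underline y_j\ge1$. Fix an optimal point $x^*$ and put $\tau_j=\ln z_j(x^*)$. The numbers $\tau_j$ are nonnegative, and their sum is the root gap.

**Theorem 1.** *Let $\sigma\in\mathbb R^p$, and let $x^\sigma$ minimize $\sum_j e^{-\sigma_j}z_j(x)$ over $X$. Then*

$$\ln f(x^\sigma)-\ln f^*\le\sum_{j=1}^p g(\tau_j-\sigma_j).$$

**Proof of Theorem 1.** The inequality $\ln t\le t-1$ and the choice of $x^\sigma$ give

$$\sum_j\ln z_j(x^\sigma)\le\sum_j\big(\sigma_j+e^{-\sigma_j}z_j(x^\sigma)-1\big)\le\sum_j\big(\sigma_j+e^{\tau_j-\sigma_j}-1\big).$$

Subtract $\sum_j\tau_j$. □

If $\sigma_j$ is obtained by rounding $\tau_j$ down to a multiple of $\ln(1+h)$, where $h>0$, then

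$$g(\tau_j-\sigma_j)\le h-\ln(1+h)\le h^2/2. \tag{1}$$

### 2.2. Reduction to Sparse Weights

We approximate only the $k$ largest $\tau_j$ and set the other $\sigma_j$ to zero. The next theorem bounds the resulting loss.

**Theorem 2.** *The maximum defining $E_k(\Delta)$ is attained, and $E_k(\Delta)$ is strictly decreasing in $k$. Moreover:*

*(a) If $\tau_1\ge\dots\ge\tau_p\ge0$ and $\sum_j\tau_j\le\Delta$, then $\sum_{j>k}g(\tau_j)\le E_k(\Delta)$.*

*(b) For $k\ge1$, we have $\Delta^2/(8k)\le E_k(\Delta)\le e^{\Delta/k}\Delta^2/(8k)$.*

**Proof of Theorem 2.** We have

$$(r-k)g(\Delta/r)=\sum_{i\ge2}\frac{\Delta^i}{i!}\,\frac{r-k}{r^i}.$$

Each term decreases in $r$ for $r\ge\max\{1,2k\}$, so the maximum is attained at some $r\le\max\{1,2k\}$. Using a maximizer for $k+1$ in the definition of $E_k$ shows that $E_k>E_{k+1}$.

(a) The constraints define a simplex. Its vertices are $0$ and, for $r=1,\dots,p$, the vector with $r$ entries $\Delta/r$ followed by zeros. The function $\sum_{j>k}g(\tau_j)$ is convex, so it is maximized at a vertex. Its value there is $0$ or $(r-k)g(\Delta/r)$ with $r>k$.

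(b) For $\tau\ge0$, Taylor's theorem gives $\tau^2/2\le g(\tau)\le e^\tau\tau^2/2$. Also $(r-k)/r^2\le1/(4k)$, with equality at $r=2k$. Both bounds follow. □

### 2.3. Sparse Weighting Algorithm

Let $k\ge1$ and $\epsilon>E_k(\Delta)$. The Sparse Weighting Algorithm (SWA) consists of the following steps.

**Step 0.** (*Initialization*) Compute $\underline y_1,\dots,\underline y_p$. Choose a rational $h>0$ with $E_k(\Delta)+kh^2/2\le\epsilon$, and put $T=\lfloor\Delta/\ln(1+h)\rfloor$. Let $\Xi$ be the set of vectors $u\in\{0,\dots,T\}^p$ with at most $k$ nonzero entries. Set $UB=+\infty$.

**Step 1.** (*Termination*) If $\Xi$ is empty, return the incumbent and its value $UB$. Otherwise remove a vector $u$ from $\Xi$.

**Step 2.** (*Reduction*) If $f_0(1+h)^{\sum_ju_j}>UB$, go to Step 1.

**Step 3.** (*Linear subproblem*) Find a minimizer $x$ of $\sum_j(1+h)^{-u_j}z_j(x)$ over $X$.

**Step 4.** (*Updating*) If $f(x)<UB$, make $x$ the incumbent and set $UB=f(x)$. Go to Step 1.

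**Theorem 3.** *Fix $k\ge1$, $\Delta>0$ and $\epsilon>E_k(\Delta)$. On every instance with root gap at most $\Delta$, SWA returns an $\epsilon$-optimal point. It solves at most $p+(1+pT)^k=O(p^k)$ linear programs over $X$ and takes time $O(p^kL^{c_0})$, where $c_0$ is an absolute constant.*

**Proof of Theorem 3.** Put $u_j=\lfloor\tau_j/\ln(1+h)\rfloor$ for the $\min\{k,p\}$ largest $\tau_j$, and $u_j=0$ otherwise. Then $u$ belongs to the initial set $\Xi$. Since $f_0(1+h)^{\sum u_j}\le f^*\le UB$, Step 2 does not discard it.

Apply Theorem 1 with $\sigma=u\ln(1+h)$. By (1) and Theorem 2(a), the logarithmic error is at most $kh^2/2+E_k(\Delta)\le\epsilon$. Initially $|\Xi|\le(1+pT)^k$. All weights are rational numbers of polynomial length, so each linear program and each comparison takes polynomial time. □

**Remark 1.** Any feasible $x$ supplies the bound $\ln(f(x)/f_0)$ on the root gap. One may also guess $\Delta$. If SWA returns $UB\le f_0e^{\Delta+\epsilon}$, its point is $\epsilon$-optimal even when the guess was wrong, because then $f^*>f_0e^\Delta$.

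**Remark 2.** SWA only minimizes nonnegative combinations of the factors, and the proof does not use convexity of $X$. Its guarantee therefore also holds for products of positive costs over spanning trees, perfect matchings, or paths with nonnegative lengths.

## 3. Analysis of the Computational Complexity of (LMP)

A *$(\Delta,\epsilon)$-algorithm* is one that reports the value of a feasible point whenever it stops, and that stops with an $\epsilon$-optimal value on every instance with root gap at most $\Delta$. Its cost is measured only on those instances.

We use the following forms of the two hypotheses, where $\nu$ is the number of Boolean variables.

- **ETH:** there is $\lambda_0>0$ such that 3-SAT cannot be decided in time $O(2^{\lambda_0\nu})$.
- **SETH:** for every $\beta>0$ there is $q$ such that $q$-SAT cannot be decided in time $O(2^{(1-\beta)\nu})$.

Both lower bounds for bounded root gap use the same constants. Suppose that $\epsilon<E_k(\Delta)$, and choose $r>k$ with $(r-k)g(\Delta/r)>\epsilon$. For $M=e^{\Delta/r}-1$,

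$$k\ln(1+M)+(r-k)M=\Delta+(r-k)g(\Delta/r).$$

Decreasing $M$ slightly, we obtain a rational $M>0$ such that

$$r\ln(1+M)\le\Delta,\qquad k\ln(1+M)+(r-k)M>\Delta+\epsilon. \tag{2}$$

### 3.1. The Number of Linear Subproblems

**Theorem 4.** *Fix $k\ge0$ and $0<\epsilon<E_k(\Delta)$. A $(\Delta,\epsilon)$-algorithm that accesses $X$ only through an oracle returning a minimizer of a given linear function needs $\Omega(p^{k+1})$ calls in the worst case.*

**Proof of Theorem 4.** Take $r,M$ from (2), and fix an integer $N\ge r$ so large that

$$k\ln(1+M)+N\ln\Big(1+\frac{(r-k)M}{N}\Big)>\Delta+\epsilon. \tag{3}$$

Let $n=p>k+N$ and $y_j=1+Mx_j$. Write $\mathbf 1_I$ for the indicator vector of $I\subseteq\{1,\dots,p\}$. Define

$$X_0=\operatorname{conv}\Big\{\mathbf 1_I+\frac{r-k}{N}\mathbf 1_J:\ |I|=k,\ |J|=N,\ I\cap J=\emptyset\Big\}.$$

For each $r$-element set $W$, let $X_W=\operatorname{conv}(X_0\cup\{\mathbf 1_W\})$. All these instances have $f_0=1$. By (2), the root gap on $X_W$ is at most $\Delta$. By (3) and concavity of $\ln f$, we have $f>e^{\Delta+\epsilon}$ throughout $X_0$.

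Given a cost vector $w$, order the coordinates by increasing $w_j$. Let $I$ consist of the first $k$ and $J$ of the next $N$. The corresponding point minimizes $w^Tx$ over $X_0$, and we let the oracle return it.

This answer is also valid for $X_W$ if $|W\cap(I\cup J)|\le k$. Indeed, the first $k$ elements of $W$ cost at least as much as $I$. Each remaining element lies outside $I\cup J$, so it costs at least the average over $J$. Hence one answer excludes at most the fraction

$$\binom{k+N}{k+1}(r/p)^{k+1}$$

of all sets $W$.

Suppose that the algorithm's bound on the number of calls is less than the reciprocal of this fraction. Run it on $X_0$ up to that bound. Some $X_W$ is consistent with all the answers, so the algorithm stops and reports a value at most $e^{\Delta+\epsilon}$. No point of $X_0$ has such a value, a contradiction. □

### 3.2. Convert Satisfiability into a Polytope with a Gap

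Theorem 4 says nothing about algorithms that read $A$ and $b$ or add constraints, as branch-and-bound does. To cover them, we reproduce its geometry in an explicit polytope.

For a finite set $\Sigma$, let $\mathcal D(\Sigma)$ be the simplex of probability distributions on $\Sigma$. A point $\mu\in\mathcal D(\Sigma)^r$ has *blocks* $\mu_1,\dots,\mu_r$. It is *integral* if every block is a point mass. A block is *$\eta$-flat* if all its entries are at most $\eta$. The norm $\|\cdot\|$ is Euclidean.

**Lemma 1.** *Fix integers $q\ge3$ and $2\le K\le r$, and a rational $\eta\in(0,1)$. Let $\Phi$ be a $q$-CNF formula with $\nu$ variables, where $\nu$ is sufficiently large. In time $2^{\nu/K}\nu^{O(1)}$ one can construct a set $\Sigma$ with $2^{\nu/K}\le|\Sigma|\le2r\cdot2^{\nu/K}$ and a linear system with a bounded solution set, whose coordinate projection $Q\subseteq\mathcal D(\Sigma)^r$ has the following properties.*

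*(a) Each coordinate vanishes at some point of $Q$.*

*(b) If $\Phi$ is satisfiable, then $Q$ contains an integral point.*

*(c) If $\Phi$ is unsatisfiable, then every $\mu\in Q$ is the mean of a finitely supported random point of $\mathcal D(\Sigma)^r$ that, with probability at least $1-\eta$, has at least $r-K+1$ blocks that are $\eta$-flat.*

**Proof of Lemma 1.** We assume that no clause is repeated, so there are $O(\nu^q)$ clauses.

(i) *Encoding assignments.* Let $F$ be a field of order $2^s$ with $r\le2^s\le2r$, and choose distinct $\xi_1,\dots,\xi_r\in F$. Put $m=\lceil\nu/(sK)\rceil$ and $\Sigma=F^m$. This gives the stated size of $\Sigma$. We call its elements labels.

After adding unused variables, an assignment is a list of $m$ polynomials over $F$ of degree less than $K$, with $s$ Boolean variables for each coefficient. Its $i$th label is the vector of their values at $\xi_i$. By interpolation, any labels in $K$ distinct positions belong to exactly one assignment. Furthermore, its $j$th polynomial depends only on the $j$th entries of these labels.

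(ii) *The initial cone.* Let $C_0$ consist of the pairs $(\mu,\lambda)$ with $\mu\ge0$ and $\mu_i(\Sigma)=\lambda$ for all $i$ that satisfy the following inequalities.

Take a clause, and let $J\subseteq\{1,\dots,m\}$ index the at most $q$ polynomials that contain its variables. Take a set $I$ of $K$ positions. For each pattern $(\pi_i)_{i\in I}\in(F^J)^I$ whose interpolation falsifies the clause, impose

$$\sum_{i\in I}\mu_i\big(\{a\in\Sigma:a|_J=\pi_i\}\big)\le(K-1)\lambda. \tag{4}$$

There are $O(\nu^q)$ such inequalities. Let $P_0$ be the section $\lambda=1$ of $C_0$. The labels of a satisfying assignment give an integral point of $P_0$.

Conversely, suppose that $K$ blocks of some $\mu\in P_0$ each have an entry greater than $1-1/K$. Interpolate the corresponding labels. If the resulting assignment falsified a clause, the associated inequality (4) would have left side greater than $K-1$. Thus

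$$\text{if $\Phi$ is unsatisfiable, at most $K-1$ blocks of any $\mu\in P_0$ have an entry above $1-1/K$.} \tag{5}$$

(iii) *Separating labels.* We construct an indexed family $\mathcal H$ of $O(\nu^2)$ subsets of $\Sigma$ such that any two distinct labels are separated by at least a quarter of its members.

Let $F'$ be a field of characteristic two with order between $2sm$ and $4sm$. Regard the $sm$ bits of a label $a$ as the coefficients of a polynomial $\hat a$ over $F'$. For $\xi,\zeta\in F'$, include the set

$$\{a:\operatorname{Tr}(\zeta\,\hat a(\xi))=1\},$$

where $\operatorname{Tr}$ is the trace to the field with two elements. Two distinct polynomials $\hat a,\hat a'$ differ at more than half of the points $\xi$. For each such point, half of the values $\zeta$ separate the labels.

(iv) *Lifting.* For $t\ge0$, define

$$C_{t+1}=\bigcap_{i=1}^r\ \bigcap_{H\in\mathcal H}\Big[\big(C_t\cap\{\mu_i(H)=0\}\big)+\big(C_t\cap\{\mu_i(\Sigma\setminus H)=0\}\big)\Big], \tag{6}$$

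and let $P_t$ be the section $\lambda=1$ of $C_t$. Since $C_t$ is a convex cone, $C_{t+1}\subseteq C_t$. For each pair $(i,H)$, an integral point of $P_t$ lies in one of the two summands, and zero lies in the other. Hence every integral point of $P_0$ belongs to every $P_t$.

Put $t_0=\lceil4Kr/\eta^3\rceil$, and let

$$B=\{(\mu,\lambda):\ \mu_i(\Sigma)=\lambda,\ 0\le\mu_i(a)\le\eta\lambda\ \text{ for all } i,a\}.$$

Define $Q$ as the section $\lambda=1$ of $C_{t_0}+B$. Property (b) follows. Property (a) holds because of $B$ as soon as $|\Sigma|\ge1+1/\eta$.

The system for $C_0$ has size $|\Sigma|\nu^{O(1)}$. One application of (6) uses $2r|\mathcal H|$ copies of the previous system, together with equations stating that the two copies in each pair sum to $(\mu,\lambda)$. Since $t_0$ is constant, the final size and construction time are $|\Sigma|\nu^{O(1)}$. Every copy is nonnegative and is bounded coordinatewise by its parent, so all variables lie in $[0,1]$.

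(v) *Proof of (c).* Let $\Phi$ be unsatisfiable. A point of $Q$ is a convex combination of points of $P_{t_0}$ and points whose blocks are all $\eta$-flat. It therefore suffices to treat points of $P_{t_0}$.

Call a block *undecided* if its largest entry lies in $(\eta,1-1/K]$. Suppose that $\mu\in P_{t+1}$ has an undecided block $i$, with largest entry at $a$. By averaging over $\mathcal H$, some $H$ separates $a$ from labels of total mass

$$\theta\ge\frac{1-\mu_i(a)}4\ge\frac1{4K}.$$

The decomposition in (6) for $(i,H)$ gives $\mu=(1-\theta)\mu'+\theta\mu''$ with $\mu',\mu''\in P_t$ and $\mu''_i(a)=0$. Let $\tilde\mu$ equal $\mu'$ or $\mu''$ with probabilities $1-\theta$ and $\theta$. Then $\mathbb E\tilde\mu=\mu$ and

$$\mathbb E\|\tilde\mu\|^2-\|\mu\|^2=\mathbb E\|\tilde\mu-\mu\|^2\ge\theta\mu_i(a)^2\ge\frac{\eta^2}{4K}. \tag{7}$$

Starting in $P_{t_0}$, perform $t_0$ rounds. In each round, make this random move if there is an undecided block, and otherwise stay at the current point. The final point lies in $P_0$, and its mean is the starting point.

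Let $\rho$ be the probability that the final point has an undecided block. On that event a move was made in every round, so each round has a move with probability at least $\rho$. Squared norms on $\mathcal D(\Sigma)^r$ are at most $r$, so (7) gives $t_0\rho\eta^2/(4K)\le r$. Hence $\rho\le\eta$. By (5), a final point without undecided blocks has at least $r-K+1$ blocks that are $\eta$-flat. □

### 3.3. Running Time for Bounded Root Gap

**Theorem 5.** *Assume SETH. Fix $k\ge1$, $\Delta>0$, $0<\epsilon<E_k(\Delta)$ and $\gamma>0$. No $(\Delta,\epsilon)$-algorithm runs in time $O(L^{k+1-\gamma})$.*

**Proof of Theorem 5.** We may assume that $\gamma<1$. Take $r,M$ from (2), and choose a rational $\eta\in(0,1)$ so small that

$$V:=(1-\eta)\Big[k\ln(1+M)+\frac{(r-k)M}{1+M\eta}\Big]>\Delta+\epsilon .$$

Given a $q$-CNF formula $\Phi$, apply Lemma 1 with $K=k+1$. Let $X$ be the solution set of its linear system, and take the $p=r|\Sigma|$ factors

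$$y_{i,a}=1+M\mu_i(a).$$

By Lemma 1(a), $f_0=1$. The input length is $L\le2^{\nu/(k+1)}\nu^{O(1)}$.

If $\Phi$ is satisfiable, an integral point has value $(1+M)^r\le e^\Delta$. The root gap is then at most $\Delta$.

Now let $\Phi$ be unsatisfiable. The function $\ln f$ is concave and nonnegative on $\mathcal D(\Sigma)^r$. Every block contributes at least $\ln(1+M)$ to it, because $\prod_a(1+M\mu_i(a))\ge1+M$. An $\eta$-flat block contributes at least $M/(1+M\eta)$, because $\ln(1+t)\ge t/(1+t)$. Lemma 1(c) and Jensen's inequality give $\ln f^*\ge V$.

Fix a rational number strictly between $e^{\Delta+\epsilon}$ and $e^V$. Run the supposed algorithm up to its time bound, and accept exactly when it has reported a value below this number. This decides $\Phi$ in time $2^{(1-\gamma/(k+1))\nu}\nu^{O(1)}$. The saving $\gamma/(k+1)$ does not depend on $q$, which contradicts SETH. □

**Corollary 1.** *Let $\Delta,\epsilon>0$, and let $\kappa$ be the least integer $k\ge1$ with $E_k(\Delta)<\epsilon$. Then*

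$$\frac{\Delta^2}{8\epsilon}<\kappa\le\frac{\Delta^2}{8\epsilon}+\Delta+1 .$$

*If $\epsilon<E_{\kappa-1}(\Delta)$, the optimal number of oracle calls of a $(\Delta,\epsilon)$-algorithm is $\Theta(p^\kappa)$. Under SETH, the infimum of the exponents $\omega$ for which a $(\Delta,\epsilon)$-algorithm runs in time $O(L^\omega)$ is $\Delta^2/(8\epsilon)+O(1+\Delta)$, with an absolute implied constant.*

**Proof of Corollary 1.** The lower bound on $\kappa$ follows from Theorem 2(b). If $k>\Delta^2/(8\epsilon)+\Delta$, then $e^{\Delta/k}\le k/(k-\Delta)$, so

$$E_k(\Delta)\le\frac{\Delta^2}{8(k-\Delta)}<\epsilon.$$

This gives the upper bound. The oracle statement follows from Theorems 3 and 4.

By Theorem 3, the infimum of the exponents is at most $\kappa+c_0$. If $\kappa\ge3$, then $E_{\kappa-2}(\Delta)>E_{\kappa-1}(\Delta)\ge\epsilon$, and Theorem 5 shows that it is at least $\kappa-1$. If $\kappa\le2$, the lower bound $0$ suffices. □

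### 3.4. Factors with Bounded Ranges

Fix a rational $R>1$, and let $(LMP_R)$ be the class of instances with $\overline y_j\le R\underline y_j$ for all $j$. The root gap may now grow linearly with $p$. Put $\varphi(\alpha)=\ln(1+(R-1)\alpha)$. Concavity and differentiation give

$$0\le\varphi(\alpha)-\alpha\ln R\le\ln S(R)\qquad(0\le\alpha\le1), \tag{8}$$

with equality on the right at $\alpha=1/\ln R-1/(R-1)\in(0,1)$.

**Theorem 6.** *On $(LMP_R)$, every minimizer $x$ of $\sum_jz_j$ satisfies $f(x)\le S(R)^pf^*$. For $0<D\le1$, a $Dp$-optimal point can be found with at most $(1+2\ln R/\sqrt D)^p$ linear programs, after the $\underline y_j$ are known.*

**Proof of Theorem 6.** Put $\alpha_j=(z_j-1)/(R-1)\in[0,1]$. By (8),

$$\sum_j\ln z_j(x)-p\ln S(R)\le\ln R\sum_j\alpha_j(x)\le\ln R\sum_j\alpha_j(x^*)\le\sum_j\ln z_j(x^*).$$

For the second statement, choose a rational $h\in[\sqrt D,\sqrt{2D}]$. Apply Theorem 1 to every $\sigma\in[0,\ln R]^p$ whose entries are multiples of $\ln(1+h)$. By (1), one of them gives error at most $Dp$. The count follows from $\ln(1+h)\ge h/2\ge\sqrt D/2$. □

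For the lower bounds, we compress each block to logarithmically many factors.

**Lemma 2.** *Fix rationals $\alpha,\delta\in(0,1)$, and let $\ell=\lceil\ln(|\Sigma|+2)/(2\delta^2)\rceil$. In time $|\Sigma|^{O(1/\delta^2)}$ one can find vectors $v_a\in\{0,1\}^\ell$, $a\in\Sigma$, each with at most $(\alpha+\delta)\ell$ ones, such that every $\mu\in\mathcal D(\Sigma)$ satisfies*

$$\frac1\ell\Big\|\sum_a\mu(a)v_a-\alpha\mathbf 1\Big\|^2\le\|\mu\|^2+4\delta .$$

**Proof of Lemma 2.** Choose the vectors successively, subject to

$$|\mathbf 1^Tv_a-\alpha\ell|\le\delta\ell,\qquad v_a^Tv_{a'}\le(\alpha^2+2\delta)\ell\quad(a\ne a').$$

Consider a vector with independent Bernoulli entries of mean $\alpha$. By Hoeffding's inequality, it violates the first condition with probability at most $2e^{-2\delta^2\ell}$. Its inner product with an earlier vector has mean at most $(\alpha^2+\delta)\ell$, so each remaining condition fails with probability at most $e^{-2\delta^2\ell}$. Since $(|\Sigma|+1)e^{-2\delta^2\ell}<1$, a valid next vector exists, and exhaustive search finds it.

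On expanding the square, the left side of the assertion is at most

$$\|\mu\|^2+(\alpha^2+2\delta)-2\alpha(\alpha-\delta)+\alpha^2\le\|\mu\|^2+4\delta.\qquad\square$$

**Theorem 7.** *Fix $0<D<\ln S(R)$. It is NP-hard to compute a number in $[f^*,e^{Dp}f^*]$ on $(LMP_R)$. Under ETH, there is $\sigma_0=\sigma_0(R,D)>0$ such that this cannot be done in time $2^{\sigma_0p}L^{O(1)}$.*

**Proof of Theorem 7.** By (8), we can choose a rational $\alpha\in(0,1)$ and then $\delta\in(0,1)$, with $1/\delta$ an integer, such that

$$\varphi(\alpha)-(R-1)\sqrt{7\delta}>(\alpha+\delta)\ln R+D. \tag{9}$$

Suppose that a nonempty polytope $Q\subseteq\mathcal D(\Sigma)^r$ is given as the projection of a bounded linear system, and that one of the following holds:

- (Y) $Q$ contains an integral point.
- (N) Every $\mu\in Q$ satisfies $\frac1r\sum_i\|\mu_i\|^2\le3\delta$.

Using Lemma 2, form the $p=r\ell$ factors

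$$y_{i,j}=1+(R-1)\sum_a\mu_i(a)v_{a,j}\in[1,R].$$

In case (Y), $\frac1p\ln f^*\le(\alpha+\delta)\ln R$. The function $\varphi$ is $(R-1)$-Lipschitz on $[0,1]$. Hence, in case (N), Lemma 2 and the Cauchy–Schwarz inequality give

$$\frac1p\ln f^*\ge\varphi(\alpha)-(R-1)\sqrt{7\delta}.$$

By (9), an $e^{Dp}$-approximation distinguishes the two cases.

*NP-hardness.* We use the Label Cover theorem [23,24]. For every $\delta>0$ there are finite alphabets $\Sigma',\Sigma$ for which the following problem is NP-hard. We are given a bipartite graph, with a map $\pi_e:\Sigma'\to\Sigma$ for each edge $e=(u,w)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $w$. We must distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a fraction $\delta$.

Introduce a distribution on labels at each vertex. For each edge $e=(u,w)$, require the image under $\pi_e$ of the distribution at $u$ to equal the distribution at $w$, and call the latter $\mu_e$. These constraints are linear. Let $Q$ be the set of resulting points $(\mu_e)_e$.

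A labeling that satisfies all edges gives an integral point, so we may reject if $Q$ is empty. For any feasible family of distributions, sampling the vertex labels independently satisfies $e$ with probability $\|\mu_e\|^2$. In the second case of Label Cover, the average of these numbers is therefore at most $\delta$. Thus (Y) or (N) holds as required.

*The bound under ETH.* Suppose that the approximation takes time $O(2^{\sigma_0p}L^c)$, where $\sigma_0=\lambda_0\delta^3/3$. Apply Lemma 1 to a 3-CNF formula, with $\eta=\delta$, $r=K/\delta$, and a constant $K$ chosen below. A satisfiable formula gives (Y). For an unsatisfiable one, Lemma 1(c) and convexity of the squared norm give

$$\frac1r\sum_i\|\mu_i\|^2\le\eta+\frac{K-1}{r}+\eta\le3\delta,$$

which is (N).

For large $\nu$, we have $p=r\ell\le\nu/\delta^3$. Including the constructions, the formula is decided in time

$$2^{\lambda_0\nu/3+C\nu/K}\nu^{O(1)},$$

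where $C$ depends only on $c$ and $\delta$. Taking $K>3C/\lambda_0$ contradicts ETH. □

**Theorem 8.** *Assume SETH, and fix $R>1$ and $0<\gamma<1/2$. For every sufficiently small fixed $D>0$, no algorithm computes a number in $[f^*,e^{Dp}f^*]$ on $(LMP_R)$ in time $D^{-(1/2-\gamma)p}L^{O(1)}$.*

**Proof of Theorem 8.** Choose $0<\beta<\min\{1/8,\gamma/2\}$ with $1/\beta$ an integer, and put

$$N=\Big\lfloor\frac{\beta(1-1/R)}{5\sqrt D}\Big\rfloor .$$

For small $D$, we have $N\ge2^{2/\beta}$ and $N^{1-4\beta}\ge D^{-(1/2-\gamma)}$. Suppose that the approximation takes time $O(N^{(1-4\beta)p}L^c)$. Choose a multiple $r$ of $1/\beta$ so large that $K=(1-\beta)r$ satisfies $(c+3)/K<\beta/2$. Apply Lemma 1 to a $q$-CNF formula, with $\eta=1/2$, and put

$$\ell=\Big\lceil\frac{\ln|\Sigma|}{(1-2\beta)\ln N}\Big\rceil .$$

Greedily select words of $\{0,\dots,N-1\}^\ell$ at pairwise Hamming distance greater than $\beta\ell$. Each selection excludes at most $2^\ell N^{\beta\ell}$ words, so at least $N^{(1-3\beta/2)\ell}$ are selected. There are at most $(\ell+1)^N$ possible multisets of symbols. For large $\nu$, at least $N^{(1-2\beta)\ell}\ge|\Sigma|$ selected words therefore have the same multiset.

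Assign distinct such words to the labels, and replace each symbol $t$ by $1+(R-1)t/N$. This gives vectors $v_a\in[1,R]^\ell$ whose entries have a common product $\Pi$. The construction takes time $|\Sigma|^3\nu^{O(1)}$. Take the $p=r\ell$ factors

$$y_{i,j}=\sum_a\mu_i(a)v_{a,j}.$$

For a satisfiable formula, $f^*\le\Pi^r$.

The second derivative of $\ln$ is at most $-1/R^2$ on $[1,R]$. Hence, for independent labels $a,a'$ drawn from any block $\mu_i$,

$$\sum_j\ln y_{i,j}\ge\ln\Pi+\frac1{2R^2}\sum_j\operatorname{Var}(v_{a,j})=\ln\Pi+\frac{\mathbb E\|v_a-v_{a'}\|^2}{4R^2}.$$

If the block is $\frac12$-flat, then $a\ne a'$ with probability at least $1/2$. The last term is then at least $\beta\ell(1-1/R)^2/(8N^2)$. Since $r-K+1>\beta r$, Lemma 1(c) and Jensen's inequality show that, for an unsatisfiable formula,

$$\ln f^*\ge r\ln\Pi+\frac{\beta^2(1-1/R)^2}{16N^2}\,p\ge r\ln\Pi+\frac{25}{16}Dp .$$

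The approximation thus decides the formula.

Finally, $p\log_2N\le\nu/(1-3\beta)+O(1)$, so $N^{(1-4\beta)p}=O(2^{(1-\beta)\nu})$. By the choice of $K$, the total time is $2^{(1-\beta/2)\nu}\nu^{O(1)}$ for every $q$. This contradicts SETH. □

## 4. Numerical Examples

The values in Table 1 come from the definition of $E_k(\Delta)$, in which only $r\le\max\{1,2k\}$ needs to be examined. They are worst-case thresholds, and no computational experiments are reported.

**Table 1.** Values of $E_k(\Delta)$, rounded to four decimals.

| $\Delta$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $\ln2$ | 0.3069 | 0.0676 | 0.0318 | 0.0208 |
| $1$ | 0.7183 | 0.1487 | 0.0681 | 0.0441 |
| $2$ | 4.3891 | 0.7183 | 0.2974 | 0.1868 |

**Example 1.** Suppose that $f^*\le2f_0$. Relative errors of 10%, 5% and 3% correspond to $\epsilon\approx0.0953$, $0.0488$ and $0.0296$. By Corollary 1, the optimal numbers of oracle calls are $\Theta(p)$, $\Theta(p^2)$ and $\Theta(p^3)$, respectively.

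**Example 2.** Suppose that no factor varies by more than a ratio of two. Since $S(2)\approx1.06148$, the ratio $1.062^p$ is attained in polynomial time, whereas $1.061^p$ is NP-hard.

## 5. Conclusions

For a fixed bound $\Delta$ on the root gap and a fixed accuracy, (LMP) can be approximated in polynomial time with any number of factors. The numbers $E_k(\Delta)$ are the exact thresholds at which the required number of linear minimizations rises by a factor of $p$. Under SETH, they also determine the exponent of the running time up to an absolute additive constant. When only the ranges of the factors are bounded, the secant relaxation at the root already gives the best base attainable in polynomial time, unless P = NP.

The lower bounds are asymptotic, and the construction in Lemma 1 has large constants. We have not determined the additive constant in the time exponent, the exact oracle cost when $\epsilon=E_k(\Delta)$, or the best base of the exponential running time for a given $D<\ln S(R)$.
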